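# Attacking Tree-Like Networks: Lower Bounds for a Graph Division Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the controller placement game, an attacker deletes $\ell$ vertices of a graph in order to separate as many vertices as possible from a set of controllers. Gutowski, Junosza-Szaniawski, Lauerbach, and Wolff compute an optimal attack on a fixed set of controllers in $O^*(3^{\mathsf{tw}})$ time, given a tree decomposition of width $\mathsf{tw}$. We show that the base 3 is optimal in two senses, even for graphs of maximum degree 4 and with pathwidth in place of treewidth.

First, every linear program and every $(\max,+)$ dynamic program that solves the problem for all vertex weights has worst-case size $3^{(1-o(1))\mathsf{tw}}$. This bound is unconditional. Second, any algorithm with a smaller base would decide satisfiability of arbitrary Boolean formulas with $N$ variables and size $s$ in $(2-\delta)^N s^{O(1)}$ time, for some $\delta>0$. For maximum degree 3, we lower the base to 2 and show that lowering it further would have the same consequence.

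**Keywords:** controller placement · treewidth · extended formulations · attacker–defender game

## 1 Introduction

Dynamic programming on tree decompositions is a classical way to solve hard graph problems. If each vertex of a bag can be in one of $c$ states, it typically takes $O^*(c^{\mathsf{tw}})$ time, where $O^*$ hides factors polynomial in the input size. Lokshtanov, Marx, and Saurabh [18] showed for several basic problems that the best known base $c$ is optimal under the Strong Exponential Time Hypothesis (SETH).

For separation problems, the picture depends on the number of sides. Separating $k\ge3$ terminals by deleting few vertices takes $O^*((k+1)^{\mathsf{tw}})$ time, and this base is optimal under SETH [7]. For two terminals, the three-state dynamic program is unnecessary, because a minimum cut can be found in polynomial time.

In this paper, we consider a two-sided problem with a budget. It arises in a game of Fortz, Mycek, Pióro, and Tomaszewski, whose complexity was studied by Gutowski, Junosza-Szaniawski, Lauerbach, and Wolff [9]. A defender places controllers in a network, an attacker deletes vertices, and the defender keeps the vertices that can still reach a controller. Gutowski et al. proved that finding a best attack on a fixed defense is NP-hard. They also solved this problem in $O^*(3^{\mathsf{tw}})$ time, by recording for each vertex of a bag whether it is deleted, cut off, or alive.

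There is reason to hope for a smaller base. If the attacker paid a fixed price per deletion instead of having a budget, the problem would again be a minimum cut problem. A lower bound must therefore draw its strength from a single numerical constraint, the budget.

**Our Contribution.** We show that optimal attacks can evaluate arbitrary Boolean formulas, while each vertex of a separator carries almost $\log_2 3$ bits of the assignment (Lemma 3). This yields two lower bounds.

- An $O^*((3-\varepsilon)^p)$-time algorithm for pathwidth $p$ would give an exponential improvement over exhaustive search for formula satisfiability. In particular, it would refute SETH (Theorem 4).
- Without any assumption, linear programs and pure dynamic programs for the vertex-weighted problem need size $3^{p-O(\sqrt p\log p)}$ on some graphs with pathwidth at most $p$ and $2^{O(\sqrt p\log p)}$ vertices (Theorem 7). The algorithm of [9] matches this up to the error term.

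Both bounds hold for maximum degree 4. Without a degree bound, they also hold if $p$ is the size of a feedback vertex set. For maximum degree 3, we solve the unweighted problem in $O^*(2^{\mathsf{tw}})$ time (Theorem 8), and a smaller base would again speed up formula satisfiability (Theorem 4). Statements marked with $(\star)$ are proved in the appendix.

**Related Work.** Cutting off a prescribed number of vertices with few deletions has been studied from the parameterized point of view [8]. The Firebreak problem, which has a single source, is tractable on graphs of bounded treewidth [4]. The closest tight bounds that we know are those of Esmer, Focke, Marx, and Rzążewski [7] for multiway cut and list homomorphism deletion, and those of Hanaka, Kobayashi, and Sone [10] for weighted bisection. Both assume SETH. Two-sided vertex cuts lie on the polynomial side of the dichotomy in [7].

Formula satisfiability was proposed as a safer basis for lower bounds than SETH by Abboud, Hansen, Vassilevska Williams, and Williams [2]; see also Lampis [16]. The distinction has become important. Kumabe [14] reports two recent manuscripts that claim to refute the Exponential Time Hypothesis, and hence SETH. We have not examined them. A subexponential algorithm for 3-SAT handles formulas of size $s$ in $2^{o(s)}$ time, which by itself says nothing when $s$ is much larger than the number of variables. Theorem 7 is independent of all such hypotheses.

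Pure dynamic programs are modelled by tropical circuits [11]. Lower bounds in terms of width are known in this model for independent set [13] and for connectivity problems [12], and for linear programs describing correlation polytopes [3]. Our unconditional bound embeds into the game a matrix of Kwan, Sauermann, and Zhao [15], whose analysis rests on a theorem of Sgall [20].

Our reduction also uses three known ideas. We encode variables in blocks [18], pack many constraints into the digits of one number as in reductions to Subset Sum [1], and avoid negations on inputs of fixed weight [5].

## 2 Preliminaries

We follow the terminology of [9]. A *defense* in a graph $G$ is a set $D$ of vertices, called *controllers*. An *$\ell$-attack* is a set $A$ of at most $\ell$ vertices, and it may contain controllers. A vertex *survives* if it lies in a component of $G-A$ that contains a controller. All other vertices, including those of $A$, are *disabled*. Their number is the payoff $\mathcal U_{\rm att}(G,D,A)$.

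For tree and path decompositions, see [6]. A *feedback vertex set* is a set of vertices whose removal leaves a forest. If it has size $p$, then the treewidth is at most $p+1$.

**Problem Statements.** We relate the following two problems.

> **Problem:** CP(Fixed Defense, Pure Attack)
> **Input:** A graph $G$ with a defense $D$, a budget $\ell$, and a target $\alpha$.
> **Question:** Does some $\ell$-attack disable at least $\alpha$ vertices?

> **Problem:** Formula-SAT
> **Input:** A formula $\varphi$ of size $s$ in $N$ variables, built from negations and binary conjunctions.
> **Question:** Is $\varphi$ satisfiable?

By Spira's theorem [21], such a formula can be converted in polynomial time into an equivalent one of depth $O(\log s)$.

**Weights.** All graphs in our results are unweighted, but we describe them using positive integer weights. A *core vertex* $v$ of weight $w(v)$ stands for $v$ together with a *tail*, which is a pendant path of $w(v)-1$ new vertices without controllers.

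**Observation 1.** *Replacing every attacked tail vertex by its core vertex does not enlarge the attack, and every disabled vertex stays disabled. If only core vertices are attacked, the payoff is the total weight of the disabled core vertices.*

*Proof.* A simple path to a controller can use a tail only if it starts there, and then it passes through the core vertex of that tail. Hence such a path that avoids the new attack also avoids the old one. A tail without attacked vertices survives exactly if its core vertex does. ∎

In Sections 3 and 4, we may therefore assume that attacks consist of core vertices. We fix a number $\lambda$, the intended gain per deletion. The *loss* of a set $P$ of core vertices under an attack $A$ is
$$\lambda\,|A\cap P|-w(\{v\in P: v\text{ is disabled}\}).$$
Loss is additive over disjoint sets, and the payoff equals $\lambda|A|$ minus the total loss.

## 3 Wires

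In this section, we build gadgets that store one digit. Let $M\ge4$ be even, let $R$ be a positive multiple of $M$, and let $\lambda=2\Gamma+1$ for an integer $\Gamma\ge MR$.

For $b\in\{2,3\}$, a *$b$-wire of length $R$* is a graph with controllers whose total weight is $(b-1)R\lambda$. For each *level* $j\in\{1,\dots,b-1\}$, at least $M/2$ of its controllers are designated as *ports* of level $j$. We require attacks $A_0=\emptyset,A_1,\dots,A_{b-1}$ with the following properties.

- **(W1)** The attack $A_x$ has size $xR$. It contains a port exactly if the level of that port is at most $x$.
- **(W2)** The wire has loss 0 under each $A_x$, and loss at least $M$ under every other attack.

Wires will be joined to the rest of a graph only at their ports. Since ports are controllers, this does not change which vertices of a wire survive.

**Lemma 2.** *There are wires of length $R$ of the following types.*

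- *(a) A 2-wire of maximum degree 3.*
- *(b) A 3-wire of maximum degree 4.*
- *(c) A 3-wire that is a tree, with a vertex, called the hub, whose removal separates all ports from each other.*

*Degrees include tails. In types (a) and (b), every port has degree 2.*

*Proof.* *Type (a).* A *cell* is a path $u'uz$ with weights $\Gamma,1,\Gamma$, where $z$ is a port. Its total weight is $\lambda$. We call a cell *clean* if none of its vertices is attacked, or if only $z$ is attacked and all three vertices are disabled. A clean cell has loss 0.

Every other cell has loss at least $\Gamma$. Indeed, with two or more attacked vertices, the loss is at least $\lambda$. With exactly one, the loss is the surviving weight. If $z$ is not attacked, it survives. If only $z$ is attacked and the cell is not clean, then both $u$ and $u'$ survive.

Take $R$ cells and join the vertex $u$ of each to the vertex $u'$ of the next. We call the resulting path through the vertices $u',u$ a *rail*. Let $A_1$ be the set of all ports. If all cells are clean, no rail vertex is attacked. Then the rail survives entirely or is disabled entirely, so the attack is $A_0$ or $A_1$. Both make all cells clean. As $\Gamma\ge M$, this proves (W2).

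*Type (b).* We use two rails that repeatedly pass through a common vertex. A *pinch* is the following tree, in which $z$ and $z'$ are controllers but not ports.

```
rail 1:        u1       u1'
                 \     /
                    v
                 /     \
rail 2:   z -- u2       u2' -- z'
```

The vertices $u_1,u_1',z$ have weight $\Gamma$, the vertex $z'$ has weight $\Gamma-1$, and $v,u_2,u_2'$ have weight 1. The total weight is $2\lambda$. A pinch is *clean* in each of the following three situations, all of which have loss 0.

- No vertex is attacked, so all survive.
- Only $v$ is attacked, and $u_1,u_1'$ are disabled. Here $u_2,u_2'$ survive.
- Only $z$ and $z'$ are attacked, and all vertices are disabled.

In every other situation, the loss is at least $\Gamma-1$:

- If only $v$ is attacked, then $u_1$ or $u_1'$ survives, and the loss is at least $\Gamma$.
- If exactly one vertex other than $v$ is attacked, then $v$ survives through $z$ or $z'$. So do the three untouched branches at $v$. The disabled weight is at most $\Gamma+1$, and the loss is at least $\Gamma$.
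- If exactly two vertices are attacked, the loss is the surviving weight. Either $z$ or $z'$ survives, or both are attacked and the other five vertices survive together.
- If more vertices are attacked, the loss is at least $\lambda$.

The wire is a sequence of $R/2$ *units*. A unit consists of a cell with a port of level 1, a cell with a port of level 2, and a pinch. For $j=1,2$, we add edges so that rail $j$ visits, in each unit in turn, the vertices $u',u$ of the cell of level $j$ and then $u_j,v,u_j'$. Only the centers $v$ of the pinches have degree 4.

Let $A_1$ consist of the ports of level 1 and the centers. Let $A_2$ consist of all controllers. These attacks have two and four vertices per unit, respectively, and they make all cells and pinches clean.

Conversely, suppose that all cells and pinches are clean. In each of them, the first and the last vertex of a rail are unattacked and have the same fate. Hence all vertices of a rail, apart from the centers, have the same fate. In a clean pinch, rail 2 is disabled only if rail 1 is. Thus the attack is $A_x$, where $x$ is the number of disabled rails. As $\Gamma-1\ge M$, this proves (W2).

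*Type (c).* Since $\lambda>2MR$, we can choose integers $e_1,\dots,e_{R-1}\ge M$ with sum $\lambda-1$ and integers $f_1,\dots,f_{R+1}\ge M$ with sum $\lambda$. The hub $v$ has weight 1. For each $e_i$, we add a *branch*. It consists of a neighbor $u$ of $v$ with weight $M+e_i$, and a port of level 1 that is adjacent to $u$ and has weight $\lambda-M$. For each $f_i$, we join $v$ to a port of level 2 with weight $\lambda-f_i$. The total weight is $2R\lambda$. Let $A_1$ consist of $v$ and the ports of level 1, and let $A_2$ consist of all ports.

A port of level 2 has loss $f_i$ if it is attacked, and loss 0 otherwise. An untouched branch has loss 0. If only its port is attacked, a branch has loss $M$ when $v$ survives and loss $-e_i$ when $v$ is disabled. If its vertex $u$ is attacked, its loss is at least $\lambda-M-e_i$. This is at least $M$, because there are at least three branches and so $e_i\le\lambda-1-2M$.

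Thus, if $v$ survives, the empty attack has loss 0 and every other attack has loss at least $M$. Now let $v$ be disabled. Then $v$ is attacked or all ports of level 2 are. Together, these vertices have loss $\lambda-1$ if the attack agrees on them with $A_1$ or $A_2$, and at least $\lambda-1+M$ otherwise. The branches have total loss $-(\lambda-1)$ if exactly their ports are attacked, and at least $-(\lambda-1)+M$ otherwise. Adding the two contributions gives (W2). ∎

## 4 Formulas

We now store an assignment of $N$ Boolean variables in wires. Fix $b\in\{2,3\}$ and a block length $g\ge5$. The words in $\{0,\dots,b-1\}^g$ have at most $2g+1$ different digit sums. Let $\sigma$ be a most frequent sum, and let $C$ be the set of words with this sum. Put
$$\gamma=\lfloor\log_2|C|\rfloor,\qquad \kappa=\lceil N/\gamma\rceil,\qquad n=g\kappa .$$
Then $\gamma\ge1$, $\sigma\ge1$, and
$$2^\gamma\ge \frac{b^g}{4g+2}.\tag{1}$$

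**Lemma 3.** *Let $\varphi_1,\dots,\varphi_m$ be formulas of depth at most $d$ in $N$ variables. Choose one of the following cases.*

- *(a) $b=2$, and $G$ has maximum degree 3 and a path decomposition of width $n+O(d+g)$.*
- *(b) $b=3$, and $G$ has maximum degree 4 and a path decomposition of width $n+O(d+g)$.*
- *(c) $b=3$, and $G$ has a feedback vertex set of size $n$.*

*Then there is such a graph $G$ with at most $m^3\,2^{O(d+g)}(2g+1)^{2\kappa}$ vertices, together with a defense $D$, integers $\ell$ and $\alpha$, and distinct vertices $r_1,\dots,r_m$ of degree 1, such that the following holds.*

1. *No $\ell$-attack disables more than $\alpha$ vertices.*
2. *For every assignment $\xi$, some $\ell$-attack disables $\alpha$ vertices and disables $r_j$ exactly for those $j$ with $\varphi_j(\xi)=1$.*
3. *If an $\ell$-attack disables $\alpha$ vertices, then some assignment satisfies every $\varphi_j$ for which $r_j$ is disabled.*

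*All of this, including the decomposition or the feedback vertex set, can be computed in time polynomial in the bound on the number of vertices.*

*Proof.* We first rewrite the formulas, then construct the graph, and finally analyze the attacks.

*Rewriting the formulas.* Fix a surjection $C\to\{0,1\}^\gamma$. We split a vector $x\in\{0,\dots,b-1\}^n$ into $\kappa$ blocks of length $g$ and call it *valid* if all blocks lie in $C$. Applying the surjection to each block and keeping the first $N$ bits, we decode a valid vector into an assignment. Every assignment arises in this way.

A *test* is a condition $x_i\ge j$ with $1\le j<b$. A *test formula* is a binary tree with tests at the leaves and $\wedge$ or $\vee$ at the inner nodes. It is *exclusive* if no valid vector makes both children of an $\vee$-node true. For every subformula $\psi$, we construct exclusive test formulas $\psi^+$ and $\psi^-$ that express $\psi$ and $\neg\psi$ on valid vectors.

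All words in $C$ have the same sum. Hence a block of a valid vector equals $c\in C$ exactly if it is coordinatewise at least $c$. This condition is a nonempty conjunction of tests. A literal is the disjunction of these conjunctions over all words $c$ that make it true. Written with balanced trees, this is an exclusive test formula of depth $O(g)$. For the other subformulas, we set
$$(\neg\psi)^\pm=\psi^\mp,\qquad(\psi\wedge\chi)^+=\psi^+\wedge\chi^+,\qquad(\psi\wedge\chi)^-=\psi^-\vee(\psi^+\wedge\chi^-).$$
These rules preserve exclusiveness. The trees $\varphi_1^+,\dots,\varphi_m^+$ have depth at most $2d+O(g)$, so their total number $H$ of nodes is at most $m\,2^{O(d+g)}$.

*The graph.* For a position $i$ in the $k$-th block, let $a_i=(2g+1)^{k-1}$. Let $\tau=\sigma\sum_{k=1}^{\kappa}(2g+1)^{k-1}$. Block sums lie between 0 and $2g$, so uniqueness of representations in base $2g+1$ gives
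$$x\text{ is valid}\iff\sum_i a_ix_i=\tau.\tag{2}$$
We set
$$M=2H+2,\quad \Gamma=M^2\max_i a_i,\quad\lambda=2\Gamma+1,\quad\ell=M\tau+H,\quad\alpha=\lambda\ell .$$
The graph has three kinds of parts.

- For each position $i$, there is a wire of length $Ma_i$ of the chosen type from Lemma 2.
- For each node $t$ of the trees $\varphi_j^+$, there is a *gate*. It is a path $z_tu_t'u_t$. The *switch* $z_t$ is a controller of weight $\lambda-2$. The other two vertices form the *link*. The weight of $u_t$ is 1. The weight of $u_t'$ is 3 if $t$ is an $\vee$-node, and 1 otherwise.
- There are $H$ *spares*. Each is a controller of weight $\lambda$ with no core neighbors.

If $t$ is an inner node, we join $u_t$ to the switches of its two children. We number the leaves from left to right, tree by tree. If the $h$-th leaf $t$ carries the test $x_i\ge j$, we join $u_t$ to the $h$-th port of level $j$ of wire $i$. This port exists since $h\le H<M/2$. Finally, $r_j$ is the end of the tail of the switch at the root of $\varphi_j^+$.

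Since $\sum_i a_i\le(2g+1)^\kappa$, the graph has $O(M^3(2g+1)^{2\kappa})$ vertices. Gate vertices have degree at most 3, and each port gains at most one edge. This gives the degree bounds in cases (a) and (b). In case (c), deleting the $n$ hubs leaves a forest.

**Claim 1 $(\star)$.** *In cases (a) and (b), a path decomposition of width $n+O(d+g)$ can be computed in polynomial time.*

*The losses of gates.* A spare always has loss 0. A gate with an attacked link vertex has loss at least $\lambda-4\ge M$. All core neighbors of a link are controllers. So an untouched link is disabled exactly if all these neighbors are attacked. For a gate with an untouched link, the loss is as follows.

| Situation | Leaf or $\wedge$-node | $\vee$-node |
|---|---|---|
| switch not attacked | $0$ | $0$ |
| switch attacked, link survives | $2$ | $2$ |
| switch attacked, link disabled | $0$ | $-2$ |

Let $L(t)$ be the total loss of the gates in the subtree rooted at $t$.

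**Claim 2.** *Let $x$ be valid. Suppose that each wire $i$ is attacked by $A_{x_i}$ and that no link vertex is attacked. Then $L(t)\ge0$ for every node $t$. Among the choices of attacked switches in the subtree that include $z_t$, the minimum of $L(t)$ is 0 if $t$ is true on $x$, and 2 otherwise.*

*Proof.* We prove the lower bounds by induction. If $z_t$ is not attacked, then $L(t)\ge0$. If it is attacked and the link survives, then $L(t)\ge2$. It remains to consider a disabled link.

If $t$ is a leaf, its port is attacked. So $t$ is true by (W1), and $L(t)=0$. Otherwise the switches of both children are attacked. Their subtrees contribute at least $2f$, where $f$ is the number of false children. At an $\wedge$-node, we get $L(t)\ge2f$, as required. At an $\vee$-node, we get $L(t)\ge2f-2$. By exclusiveness, $f=1$ if $t$ is true, and $f=2$ otherwise.

To attain the bounds, attack $z_t$ and recurse into both children if $t$ is a true inner node. A false node has a surviving link and contributes 2. A true leaf contributes 0. The subtree of a true $\wedge$-node contributes $0+0+0$, and that of a true $\vee$-node contributes $-2+0+2=0$. ∎

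*The attacks.* To prove statement 2, take a valid $x$ that decodes to $\xi$, and attack each wire $i$ by $A_{x_i}$. By (W1) and (2), this uses $M\tau$ deletions. In each true tree, attack a set of switches that includes the root and has loss 0, as provided by Claim 2. Leave the false trees untouched. This uses at most $H$ switches, and we spend the rest of the budget on spares. The total loss is 0, so the payoff is $\alpha$. Exactly the required vertices $r_j$ are disabled.

For statements 1 and 3, let $A$ be an $\ell$-attack with payoff at least $\alpha$. By Observation 1, we may assume that it consists of core vertices. Then
$$\lambda(\ell-|A|)+(\text{total loss})\le0 .$$
Only gates can have negative loss, and each has loss at least $-2$. As $\lambda>M>2H$, it follows that $|A|=\ell$ and that no part has loss $M$ or more. Hence no link vertex is attacked, and by (W2), each wire $i$ is attacked by some $A_{x_i}$.

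Let $h\in\{0,\dots,2H\}$ be the number of attacked switches and spares. Counting the deletions gives
$$M\sum_i a_ix_i+h=M\tau+H .$$
Since $|H-h|<M$, we get $\sum_i a_ix_i=\tau$. So $x$ is valid by (2), and Claim 2 shows that every tree has nonnegative loss. Thus the payoff is exactly $\alpha$, and every tree has loss 0.

If $r_j$ is disabled, then the root switch of $\varphi_j^+$ is attacked. By Claim 2, $\varphi_j^+$ is then true on $x$. The assignment decoded from $x$ proves statement 3. ∎

## 5 Lower Bounds

We start with arbitrary algorithms.

**Theorem 4.** *Suppose that, for some $\varepsilon>0$, CP(Fixed Defense, Pure Attack) can be solved*

- *(a) in $O^*((2-\varepsilon)^p)$ time on graphs of maximum degree 3, given a path decomposition of width $p$; or*
- *(b) in $O^*((3-\varepsilon)^p)$ time on graphs of maximum degree 4, given a path decomposition of width $p$; or*
- *(c) in $O^*((3-\varepsilon)^p)$ time, given a feedback vertex set of size $p$.*

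*Then, for some $\delta>0$, Formula-SAT can be solved in $(2-\delta)^N s^{O(1)}$ time. In particular, SETH fails.*

*Proof.* Let $b=2$ in case (a) and $b=3$ otherwise. We may assume that $\beta=b-\varepsilon\ge1$. Given a formula $\varphi$, we reduce its depth to $O(\log s)$ and apply the corresponding case of Lemma 3 with $m=1$. The constant $g$ is chosen below.

Attach a new leaf to $r_1$. This preserves the degree bound and the feedback vertex set, and it increases the width by at most 1. An attack on the new leaf can be moved to $r_1$ without decreasing the payoff. If the leaf is not attacked, it is disabled exactly if $r_1$ is. By Lemma 3, some $\ell$-attack therefore disables $\alpha+1$ vertices if and only if $\varphi$ is satisfiable.

There is a constant $c$, independent of $g$, such that constructing and solving this instance takes time
$$\beta^{g\kappa+O(\log s+g)}\bigl(s^{O(1)}2^{O(g)}(2g+1)^{2\kappa}\bigr)^c=\rho^\kappa\,2^{O(g)}s^{O(1)},\qquad\text{where }\rho=\beta^g(2g+1)^{2c}.$$
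Since $\beta<b$, inequality (1) lets us fix $g$ so that $\rho<2^\gamma$. Then $\rho^\kappa\le\rho\cdot(\rho^{1/\gamma})^N$ and $\rho^{1/\gamma}<2$. ∎

Next, we turn to unconditional bounds. Fix an instance $\langle G,D,\ell\rangle$. For $c\in\mathbb R_{\ge0}^{V(G)}$, let $\operatorname{opt}(c)$ be the largest total $c$-weight that an $\ell$-attack can disable. Here every vertex of $G$, including every tail vertex, has its own weight. We consider two models, and both may depend arbitrarily on the instance.

- A *pure dynamic program* is a circuit of binary $\max$ and $+$ operations that computes $\operatorname{opt}(c)$ for all $c\ge0$. Its inputs are the weights $c_v$ and the constant 0. Its size is the number of operations.
- An *LP formulation* is a polyhedron $Q$ with an affine map $\pi$ into $\mathbb R^{V(G)}$ such that $\max_{y\in Q}\langle c,\pi(y)\rangle=\operatorname{opt}(c)$ for all $c\ge0$. Its size is the number of inequalities defining $Q$. Variables and equations are free.

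The algorithm of [9] yields a pure dynamic program of size $O^*(3^{\mathsf{tw}})$. It suffices to omit the infeasible table entries and to add the weight of a disabled vertex when the vertex is forgotten, so that join nodes need no subtraction. By the following observation of Martin, Rardin, and Campbell [19], it also yields an LP formulation of this size.

**Observation 5 $(\star)$.** *A pure dynamic program of size $S$ yields an LP formulation of size at most $2S$.*

We need one combinatorial fact, which is a weak form of Sgall's theorem [20].

**Lemma 6 $(\star)$.** *Let $0\le k<q$ and $X,Y\subseteq\{0,1\}^N$. Suppose that, for every $\eta\in Y$, the inner products $\langle\xi,\eta\rangle$ with $\xi\in X$ take at most $k$ values modulo $q$. Then $|X|\,|Y|\le2^N(2N+1)^k$.*

**Theorem 7.** *For every sufficiently large $p$, there is an instance $\langle G,D,\ell\rangle$ for which every LP formulation and every pure dynamic program has size at least*
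$$3^{\,p-O(\sqrt p\log p)} .$$
*The graph $G$ has $2^{O(\sqrt p\log p)}$ vertices. It can be chosen to have maximum degree 4 and pathwidth at most $p$, or to have a feedback vertex set of size at most $p$.*

*Proof.* By Observation 5, it suffices to consider LP formulations.

*The instance.* Let $q\ge5$ and $N=q^2$. Let $\varphi_1,\dots,\varphi_m$ be all conjunctions of $2q+2$ literals on distinct variables. Then $m=2^{O(q\log q)}$, and we can take $d=O(\log q)$. Apply case (b) or (c) of Lemma 3 with $g=q$. By (1), we have $\kappa\le q/\log_23+O(\log q)$. Hence $G$ has $2^{O(q\log q)}$ vertices, and its pathwidth or the size of its feedback vertex set is at most
$$N/\log_23+c_0\,q\log q$$
for an absolute constant $c_0$. We take the largest $q$ for which this expression is at most $p$. Then $q=O(\sqrt p)$ and $N\ge p\log_23-O(\sqrt p\log p)$.

*One point for each assignment.* Let $(Q,\pi)$ be an LP formulation of size $S$. For $\xi\in\{0,1\}^N$, let $\chi_\xi$ be the incidence vector of the set disabled by the attack in statement 2 of Lemma 3. Let $P$ be the convex hull of the incidence vectors of the sets disabled by all $\ell$-attacks.

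The polyhedra $\pi(Q)-\mathbb R_{\ge0}^{V(G)}$ and $P-\mathbb R_{\ge0}^{V(G)}$ have the same support function, so they are equal. Thus some $y_\xi\in Q$ satisfies $\pi(y_\xi)\ge\chi_\xi$. The coordinates of $\pi(y_\xi)$ sum to at most $\operatorname{opt}(\mathbf 1)=\alpha$, and those of $\chi_\xi$ sum to $\alpha$. Hence $\pi(y_\xi)=\chi_\xi$.

*The objectives.* Following [15], we define for $\eta\in\{0,1\}^N$
$$F_\eta(\xi)=\prod_{i=0}^{q}\bigl(\langle\xi,\eta\rangle-iq\bigr)^2 .$$
This function is nonnegative, and it is positive exactly if $q$ does not divide $\langle\xi,\eta\rangle$. It has degree at most $2q+2$, so on $\{0,1\}^N$ it is a linear combination of the $\varphi_j$. The sum of all $\varphi_j$ is constant. We can therefore write
$$K-F_\eta(\xi)=\sum_j\theta_j\varphi_j(\xi)$$
with numbers $K,\theta_1,\dots,\theta_m\ge0$ that depend on $\eta$.

Let $c^\eta$ give weight $T=1+\sum_j\theta_j$ to every vertex, and an additional $\theta_j$ to $r_j$. An attack that disables fewer than $\alpha$ vertices gains less than $T\alpha$. By statements 1 and 3 of Lemma 3, every other $\ell$-attack gains at most $T\alpha+K$. Moreover, $\langle c^\eta,\chi_\xi\rangle=T\alpha+K-F_\eta(\xi)$ and $F_\eta(0)=0$. It follows that
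$$\operatorname{opt}(c^\eta)-\langle c^\eta,\pi(y_\xi)\rangle=F_\eta(\xi).\tag{3}$$

*Counting.* We finish with the argument of Yannakakis [22]. Let $s_i(y)\ge0$ be the slack of $y\in Q$ in the $i$-th inequality. By LP duality, there are multipliers $\mu_i(\eta)\ge0$ such that $\operatorname{opt}(c^\eta)-\langle c^\eta,\pi(y)\rangle=\sum_i\mu_i(\eta)s_i(y)$ for all $y\in Q$. By (3), the pairs $(\xi,\eta)$ with $\langle\xi,\eta\rangle\not\equiv0\pmod q$ form the union of the $S$ product sets
$$\{\xi:s_i(y_\xi)>0\}\times\{\eta:\mu_i(\eta)>0\}.$$
By Lemma 6, each product set has at most $2^N(2N+1)^{q-1}$ elements. The union has at least $4^{N-1}$ elements, because every pair of vectors of length $N-1$ can be extended to a pair whose inner product is not divisible by $q$. Hence
$$S\ge\frac{2^{N-2}}{(2N+1)^{q-1}}\ge3^{\,p-O(\sqrt p\log p)} .\qquad∎$$

## 6 Subcubic Graphs

In case (b) of Lemma 3, only the centers of the pinches have degree 4. We now show that without such vertices, two states per vertex suffice.

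**Theorem 8.** *On graphs of maximum degree 3, given a tree decomposition of width $\mathsf{tw}$, CP(Fixed Defense, Pure Attack) can be solved in $O^*(2^{\mathsf{tw}})$ time.*

*Proof.* Let the *cost* of a set $X\subseteq V(G)$ be $|X\cap D|$ plus the number of edges between $X\setminus D$ and $V(G)\setminus X$. Let $\mu$ be the maximum of $|X\setminus D|$ over all sets of cost at most $\ell$. We claim that the optimal payoff is $\min\{|V(G)|,\ell+\mu\}$.

Given $X$ of cost at most $\ell$, attack $X\cap D$ and all vertices outside $X$ that have a neighbor in $X\setminus D$. These are at most $\ell$ vertices. They disable $X\setminus D$ and are disjoint from it. Attack further vertices outside $X\setminus D$ until the budget is spent or none is left. The payoff is at least $\min\{|V(G)|,\ell+|X\setminus D|\}$.

Conversely, let $A$ be an $\ell$-attack, and let $Z$ be the set of disabled vertices outside $A$. Then $Z$ contains no controller, and all neighbors of its vertices lie in $Z\cup A$. Let $X$ consist of $Z$ and the vertices of $A$ that have at least two neighbors in $Z$.

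We charge the cost of $X$ to $A$. A controller in $X$ is charged to itself. An edge $uv$ with $u\in X\setminus D$ and $v\notin X$ is charged to $u$ if $u\in A$, and to $v$ otherwise. Every vertex is charged at most once:

- A controller in $X$ is charged for no edge.
- Any other vertex of $A\cap X$ has at most one neighbor outside $X$, by the degree bound.
- A vertex of $A\setminus X$ has at most one neighbor in $Z$.

Hence $X$ has cost at most $\ell$, and the payoff $|A|+|Z|$ is at most $\ell+\mu$. This proves the claim.

We compute $\mu$ on a nice tree decomposition [6]. A table entry is indexed by the intersection of $X$ with the bag and by the cost so far, which is at most $\ell$. It stores the largest possible number of forgotten vertices in $X\setminus D$. When a vertex is forgotten, we account for it and for its edges to the rest of the bag. Thus every vertex and every edge is counted once. Introduce nodes copy entries. Join nodes add entries with the same subset and maximize over all splits of the cost. Each table has at most $2^{\mathsf{tw}+1}(\ell+1)$ entries, and each entry takes polynomial time. ∎

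## 7 Open Problems

Theorem 4 gives an implication in one direction only. For several classical problems, improving the base for pathwidth is equivalent to improving it for SAT parameterized by pathwidth [17]. Is this also true for CP(Fixed Defense, Pure Attack)? Our reduction spends one digit of the budget on each block of variables, so it cannot handle formulas with many more variables than the width.

The functions $F_\eta$ in the proof of Theorem 7 are squares of low-degree polynomials, so they are no obstacle for semidefinite programs. We do not know whether semidefinite formulations can achieve a base smaller than 3.

## A Full Proofs

*Proof of Claim 1.* The $h$-th *joint* of a wire is the vertex $u$ of its $h$-th cell in type (a), and the center of its $h$-th pinch in type (b). The other core vertices of the wire split into *segments* of at most 12 vertices. Within the wire, segment $h$ is adjacent only to joints $h-1$ and $h$, and it contains the $h$-th port of each level, whenever these exist.

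We proceed in rounds $h=1,2,\dots$. In round $h$, we go through the wires that have an $h$-th segment. For each of them, we create a bag containing

- this segment and its adjacent joints,
- the most recently visited joint of every other wire, and
- the gates on the path from the $h$-th leaf to its root, if there is an $h$-th leaf.

Every edge between core vertices lies in a bag. Each segment occurs in one bag, and each joint occurs in consecutive bags. Each gate also occurs in consecutive bags, because the leaves below a node are numbered consecutively. The bags have size $n+O(d+g)$. Each spare gets a bag of its own.

To add the tail of a core vertex, repeat a bag containing that vertex and sweep along the tail with two extra vertices at a time. Tails are handled one after another, so the width grows by at most 2. ∎

*Proof of Observation 5.* We introduce a nonnegative variable for each of the $2S$ arcs from an operation to one of its two arguments. The *demand* of a node of the circuit is the sum of the variables on the arcs entering it, plus 1 at the output. At a $+$ operation, we require both outgoing variables to equal the demand. At a $\max$ operation, we require their sum to equal the demand. Let $\pi(y)_v$ be the demand of the input $c_v$.

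Evaluate the circuit on $c$. At every operation, its demand times its value is at least the sum, over its two arcs, of the variable times the value of the argument. Summing over all operations and cancelling gives $\operatorname{opt}(c)\ge\langle c,\pi(y)\rangle$. Equality holds if every $\max$ operation sends its whole demand to an argument of largest value. The only inequalities are the $2S$ nonnegativity constraints. ∎

*Proof of Lemma 6.* We use induction on $N$. If $k=0$, then $X$ or $Y$ is empty. If $N=0$, then $|X|\,|Y|\le1$. So let $N,k\ge1$.

For $i\in\{0,1\}$, let $X_i$ and $Y_i$ consist of the vectors of $X$ and $Y$ that end in $i$, with the last coordinate removed. Put $U=Y_0\cup Y_1$ and $I=Y_0\cap Y_1$, so that $|Y|=|U|+|I|$. Both pairs $(X_i,U)$ satisfy the hypothesis with the same $k$.

For $\eta\in I$, let $R_i$ be the set of residues of $\langle\xi,\eta\rangle$ with $\xi\in X_i$. Both $R_0\cup R_1$ and $R_0\cup(R_1+1)$ have at most $k$ elements. If $|R_0|=|R_1|=k$, then $R_1=R_0=R_1+1$, which is impossible for $0<k<q$. Hence $I=I_0\cup I_1$, where $(X_i,I_i)$ satisfies the hypothesis with $k-1$.

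Let $x_{\min}\le x_{\max}$ be the sizes of $X_0$ and $X_1$ in sorted order. Since $|I|\le|U|$, the induction hypothesis gives
$$\begin{aligned}
|X|\,|Y|&=(x_{\min}+x_{\max})(|U|+|I|)\le2x_{\max}|U|+2x_{\min}|I|\\
&\le2x_{\max}|U|+2|X_0|\,|I_0|+2|X_1|\,|I_1|\\
&\le2^N(2N-1)^k+2^{N+1}(2N-1)^{k-1}\le2^N(2N+1)^k .\qquad∎
\end{aligned}$$
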